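\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\Loc}{\mathit{Loc}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\nul}{\mathit{null}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\loc}{\mathit{loc}}
\newcommand{\type}{\mathit{type}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\fw}{\mathit{fw}}
\newcommand{\bw}{\mathit{bw}}
\newcommand{\btw}{\ensuremath{\mathrm{SLRD}_{btw}}}

\begin{document}

\title{A Pumping Proof of Decidability for the Bounded Tree Width
  Fragment of Separation Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Separation Logic specifies linked data structures by means of
recursively defined predicates. Iosif, Rogalewicz and Simacek showed
that satisfiability and entailment of symbolic heaps are decidable when
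the definitions obey three restrictions: progress, connectivity and
establishment. Their proof goes through Monadic Second Order Logic, and
later proofs build an algebra of heap abstractions or a cyclic proof
system. We give a short proof of the same theorem that relies on no
external result. A pumping argument shows that an invalid entailment in
this fragment has a countermodel of at most triply exponential size, so
exhaustive search decides the problem. Equalities, disequalities and
existential quantifiers are allowed on both sides and need not be
eliminated. The algorithm is elementary, but it does not reach the known
optimal bound of doubly exponential time.
\end{abstract}

\section{Introduction}

Separation Logic (SL) \cite{reynolds} is an assertion language for
programs that manipulate pointers, and it underlies verification tools
such as \textsc{Infer} \cite{infer}. Its formulae describe single memory
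cells and combine descriptions of disjoint parts of the heap. Structures
of unbounded size are specified by {\em recursive definitions}. The two
predicates in Fig.~\ref{fig:dll}, for instance, both describe
doubly-linked lists, one from the front and the other from the back.

\begin{figure}[h]
\[\begin{array}{rclcl}
\fw(x,p,t) & ::= & x \mapsto (\nil,p) \wedge x=t & \mid &
  \exists y.~ x \mapsto (y,p) * \fw(y,x,t) \\
\bw(x,q,e) & ::= & x \mapsto (q,\nil) \wedge x=e & \mid &
  \exists y.~ x \mapsto (q,y) * \bw(y,x,e)
\end{array}\]
\caption{Two definitions for which
  $\fw(\mathit{hd},\nil,\mathit{tl}) \models \bw(\mathit{tl},\nil,\mathit{hd})$.}
\label{fig:dll}
\end{figure}

Entailment in SL with Recursive Definitions (SLRD) is undecidable
\cite{antonopoulos,irv}. Iosif, Rogalewicz and Simacek \cite{irs} proved
that satisfiability and entailment are decidable in the fragment \btw,
whose definitions are {\em progressing}, {\em connected} and {\em
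established}. Figure~\ref{fig:dll} shows the difficulty: the two sides of
an entailment $\varphi \models \psi$ may traverse the same heap in
different orders, so their unfoldings cannot be matched step by step.

In this paper we prove their theorem by shortening countermodels. Cut a
subtree out of an unfolding of $\varphi$. By establishment, its cells
share only a bounded number of locations with the other cells. By
connectivity, any unfolding of $\psi$ passes between the two parts only a
bounded number of times. Up to renaming, there are therefore finitely
many ways in which the part that was cut out can serve $\psi$. On a long
branch, two nested subtrees serve it in exactly the same ways, and
replacing the larger by the smaller gives a smaller countermodel.

\subsubsection{Related Work}
The original proof \cite{irs} translates formulae into Monadic Second
Order Logic (MSO), using several tree-walking automata, and then invokes
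the decidability of MSO on graphs of bounded tree width
\cite{courcelle,seese}. This approach has since been carried over to
graph grammars \cite{ciz}.

The closest work consists of the direct decision procedures. Following
Katelaan, Matheja and Zuleger \cite{kmz}, Matheja, Pagel and Zuleger
\cite{mpz} abstract a heap to a {\em type}, a set of formulae obtained
from forests of partial unfolding trees. They develop operations that
compose types and that rename and forget variables, and compute the types
of all models by a fixpoint iteration. Echenim, Iosif and Peltier
\cite{eip-csl,eip-cade} first normalize the rules and then compute a
similar abstraction, for larger classes of problems. Echenim and Peltier
\cite{ep} eliminate equalities and disequalities, and prove soundness,
completeness and termination for a sequent calculus with partially
unfolded predicates. These works place entailment in 2EXPTIME, which is
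optimal \cite{eip-hard}. Satisfiability alone is decidable without the
three restrictions \cite{bfng}.

We take from \cite{kmz,mpz,eip-csl} the idea of describing part of a heap
by the roots and holes of partial unfolding trees, and the observation
that connectivity confines the cuts to shared locations. Replacing a
subgraph by an equivalent one with the same boundary is a classical
technique \cite{courcelle,af}, and counting up to permutations of names
is standard for nominal sets \cite{bkl}. What is new here, to our
knowledge, is a proof in which types are only {\em counted}. They are
never computed or composed, so we need no syntax for them, no operations
on them and no normal form for the rules. The bookkeeping of quantified
variables is replaced by one fixed partition of the locations into three
sets. The price is a less efficient algorithm, which uses triply
exponential space.

\section{Preliminaries}

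\subsubsection{Cells, Heaps and States.}
Let $\Loc$ be a countably infinite set of {\em locations}, with a
distinguished element $\nul$. A {\em cell} is a tuple
$(\ell,\ell_1,\ldots,\ell_k)$ of locations, where $k \geq 1$ and $\ell
\neq \nul$. Its {\em address} is $\ell$ and its {\em fields} are
$\ell_1,\ldots,\ell_k$. We write $+$ for the union of multisets of cells.
A {\em heap} $h$ is a finite multiset of cells with pairwise distinct
addresses, and $\dom(h)$ is the set of these addresses. A {\em store}
maps the pointer variables of the problem at hand to locations, and a
{\em state} is a pair $\langle s,h \rangle$ of a store and a
heap.\footnote{In \cite{irs}, a cell may have gaps among its fields and a
store may be partial. A heap with such gaps satisfies no formula. If an
undefined variable makes a formula false, partial stores matter only when
the right side of an entailment has a pointer variable that the left side
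lacks. Validity then amounts to unsatisfiability of the left side.}

For any object $o$, let $\loc(o)$ be the set of locations that occur in
it. A {\em renaming} is a permutation of $\Loc$ that fixes $\nul$. It
acts on an object by acting on each occurrence of a location. We write
$\Sym(X)$ for the group of renamings that fix every location outside $X$.

\subsection{Syntax and Semantics of Separation Logic}

\subsubsection{Formulae and Recursive Definitions.}
A {\em symbolic heap} is a formula
\[\exists \vec{z}.~ (a_1 * \ldots * a_m) \wedge \Pi,\]
where each $a_i$ is a {\em points-to atom} $\alpha \mapsto
(\beta_1,\ldots,\beta_k)$ or a {\em call} $Q(\vec{y})$ of a predicate,
and the {\em pure part} $\Pi$ is a conjunction of equalities and
disequalities. Terms are variables or the constant $\nil$, which denotes
$\nul$. A points-to atom describes a heap with exactly one cell, and
$\alpha$ is its {\em address variable}. The connective $*$ describes the
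union of heaps with disjoint domains, and for $m=0$ the heap is empty.

A {\em system} $\mathcal{P}$ is a finite set of {\em rules} $P(\vec{x})
::= \theta$, where $\theta$ is a symbolic heap whose free variables are
among the distinct {\em parameters} $\vec{x}$. An {\em unfolding tree} is
a finite tree labeled by rules. For each call in its rule, a node either
has one child, labeled by a rule of the called predicate, or leaves the
call {\em open}. The tree is {\em complete} if no call is open.

\subsubsection{Derivations.}
It is convenient to record the values of all variables in the unfolding
tree itself.

\begin{definition}
A {\em derivation} is an unfolding tree together with an assignment, at
each node, of locations to the variables of its rule, such that all pure
parts hold, no address variable has the value $\nul$, and the parameters
of each child have the values of the arguments of its call. Its {\em
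yield} is the multiset of cells obtained by evaluating all its points-to
atoms.
\end{definition}

A {\em goal} is an expression $P(\ell_1,\ldots,\ell_k)$ whose arguments
are locations. Evaluating the left side of a node's rule gives the goal
of that node. The {\em signature} of a derivation is the tuple
$(A;A_1,\ldots,A_m)$, where $A$ is the goal of the root and
$A_1,\ldots,A_m$ are the evaluated open calls, from left to right.

Two properties are immediate from the definition. First, renamings map
derivations to derivations. Second, a connected set of nodes of a
derivation is itself a derivation, and it can be {\em replaced} by any
derivation with the same signature. Indeed, the only constraint between a
node and its child is that the evaluated call equals the child's goal.

\subsubsection{Top Level Formulae.}
An SLRD formula $\varphi$ is a symbolic heap whose free variables are
among the pointer variables $\vec{u}$. We assume that it has no points-to
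atoms, since these can be written as calls of predicates
$\mathit{pt}_k(x,y_1,\ldots,y_k) ::= x \mapsto (y_1,\ldots,y_k)$. Adding
these rules to $\mathcal{P}$ preserves all the restrictions considered
below.

A {\em derivation of $\varphi$} is a complete derivation whose root is
labeled by the rule $P_\varphi(\vec{u}) ::= \varphi$, for a fresh
predicate $P_\varphi$, and whose other nodes are labeled by rules of
$\mathcal{P}$. The root rule is not part of $\mathcal{P}$. The derivation
{\em derives} $\langle s,h \rangle$ if $s$ gives the values of $\vec{u}$
at the root and $h$ is the yield. For a state $\langle s,h \rangle$,
\[\langle s,h \rangle \models \varphi \quad\iff\quad
  \text{some derivation of $\varphi$ derives $\langle s,h \rangle$.}\]
This is the unfolding semantics of \cite{irs}, with the witnesses of the
quantifiers written out. The disjointness required by $*$ holds because
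$h$ is a heap. Satisfaction is invariant under renaming.

A formula is {\em satisfiable} if some state satisfies it. A {\em
countermodel} of $\varphi \models \psi$ is a state that satisfies
$\varphi$ but not $\psi$, and the entailment is {\em valid} if it has
none.

\section{The Decidable Fragment}

A {\em slot} of an unfolding tree is a pair $(v,x)$, where $v$ is a node
and $x$ is $\nil$ or a variable of the rule at $v$. We join two slots of
a node if its pure part equates them, and we join each parameter of a
child to the corresponding argument of the call at its parent. Two slots
are {\em linked} if a possibly empty chain of joins leads from one to the
other. In a derivation, linked slots have the same value.

\begin{definition}\label{def:btw}
The fragment \btw{} consists of the SLRD formulae over systems
$\mathcal{P}$ that satisfy the following conditions.
\begin{enumerate}
\item {\em Progress}: every rule has exactly one points-to atom.
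\item {\em Connectivity}: for every call $Q(\vec{y})$ in a rule with
  points-to atom $\alpha \mapsto (\beta_1,\ldots,\beta_k)$, there are $i$
  and $t$ such that the equalities of the rule imply $y_i=\beta_t$, and
  the equalities of each rule of $Q$ imply that its $i$-th parameter
  equals its address variable.
\item {\em Establishment}: in every complete unfolding tree of
  $\mathcal{P}$, each slot of an existentially quantified variable is
  linked to the slot of an address variable.
\end{enumerate}
\end{definition}

In \cite{irs}, establishment is given by a recursive test. Up to the
equalities of its rule, an existential variable must be the address
variable, or be passed to a parameter that meets the same test in every
rule of the called predicate. This implies condition 3, by induction on
the unfolding tree, so Def.~\ref{def:btw} covers the whole fragment of
\cite{irs}. Top level formulae are not restricted.

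Consider a derivation of a formula whose yield is a heap. By progress,
its non-root nodes correspond one-to-one to the cells, so we may speak of
the cell and the address of such a node. By connectivity, the address of
each child of such a node is a field of that node's cell. Establishment
has the following consequence. All proofs are given in
Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:boundary}
Let $D$ be a derivation of an \btw{} formula whose yield is a heap, and
let $G$ consist of $\nul$ and the values of the variables at the root.
\begin{enumerate}
\item Any two slots with the same value $\ell \notin G$ are linked.
\item If $v$ is a non-root node with goal $A$, the subtree at $v$ yields
  $g$, and the rest of $D$ yields $f$, then $\loc(f) \cap \loc(g)
  \subseteq G \cup \loc(A)$.
\end{enumerate}
\end{lemma}

\section{From Entailments to Small Countermodels}

Fix two \btw{} formulae $\varphi$ and $\psi$ over a system $\mathcal{P}$.
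Let $n \geq 2$ bound the number of predicates, their arities, and the
numbers of variables and of calls in each rule, counting also $P_\varphi$,
$P_\psi$ and their rules. We can take $n$ linear in the size of the
input.

\subsection{Summaries and Types}

The set $G \cup \loc(A)$ in Lemma~\ref{lem:boundary} has at most $2n+1$
elements. In order to compare different subtrees, we shall rename this
set into a fixed boundary $B$. Choose, once and for all, a partition
\[\Loc = B \uplus \In \uplus \Out, \qquad \nul \in B, \quad |B|=2n+1,
  \quad \text{$\In$ and $\Out$ infinite.}\]
A heap is {\em inner} if its locations lie in $B \cup \In$, and {\em
outer} if they lie in $B \cup \Out$. Let $N=|B|+n$.

\begin{definition}
A {\em summary} is a sequence of signatures with at most $N$ occurrences
of goals in total. A heap $g$ {\em has} the summary
$(\sigma_1,\ldots,\sigma_k)$ if there are derivations with signatures
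$\sigma_1,\ldots,\sigma_k$ whose yields add up to $g$. The {\em type} of
an inner heap $g$ is
\[\type(g) = \{\sigma \mid \text{$\pi g$ has the summary $\sigma$, for
  some $\pi \in \Sym(\In)$}\}.\]
\end{definition}

\paragraph{Example.}
Take a doubly-linked list with addresses $\ell_1,\ldots,\ell_k$, and let
$1<i<k-1$. Suppose that $\ell_i$ and $\ell_{i+1}$ lie in $B$, the earlier
addresses in $\Out$ and the later ones in $\In$. The cells at
$\ell_{i+1},\ldots,\ell_k$ form an inner heap. With the rules of
Fig.~\ref{fig:dll}, it has a summary made of the single signature
\[\big(\bw(\ell_k,\nul,\ell_1)\,;~ \bw(\ell_i,\ell_{i+1},\ell_1)\big).\]
This summary mentions locations from all three parts of $\Loc$, including
$\ell_1$, which does not occur in the inner heap at all. \qed

\medskip
Types may be infinite sets, but they are closed under both $\Sym(\In)$
and $\Sym(\Out)$, and this bounds their number. Put
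\[a = n\,(|B|+2nN)^n, \qquad K = 2^{(2a+1)^N}.\]

\begin{lemma}\label{lem:finite}
There are at most $K$ types.
\end{lemma}

A derivation of $\psi$ passes between an outer and an inner heap at most
$N$ times. For this reason, $\psi$ cannot distinguish inner heaps of the
same type.

\begin{lemma}\label{lem:exchange}
Let $s$ be a store with values in $B$, let $f$ be an outer heap, and let
$g,g'$ be inner heaps of the same type, such that $f+g$ and $f+g'$ are
heaps. If $\langle s,f+g \rangle \models \psi$, then $\langle s,f+g'
\rangle \models \psi$.
\end{lemma}

\subsection{Deciding Satisfiability and Entailment}

After renaming, we label each subtree of a derivation of $\varphi$ by its
goal, the locations of $B$ that it allocates, and the type of its yield.
There are at most $H = a \cdot 2^{|B|} \cdot K$ labels, and for a
smallest countermodel no label repeats along a branch.

\begin{lemma}\label{lem:pump}
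If the entailment $\varphi \models \psi$ has a countermodel, then it has
one with at most $M=n^{H+1}$ cells.
\end{lemma}

The bound $M$ is computable, and it is triply exponential because $H =
2^{2^{O(n^2\log n)}}$. A search through the derivations of that size
gives the theorem of \cite{irs}.

\begin{theorem}\label{thm:main}
Satisfiability and entailment are decidable for \btw, in triply
exponential space.
\end{theorem}

\section{Conclusions and Future Work}

The decidability of \btw{} follows from a pumping argument in which each
restriction has a clear role. Progress identifies the nodes of a
derivation with the cells of a heap. Establishment gives the subtrees of
the left side a small boundary, and connectivity limits how often the
right side can cross it. The proof uses neither tree decompositions nor
MSO. For completeness, Appendix~\ref{app:mso} also recovers bounded tree
width and MSO definability. We leave open whether the optimal 2EXPTIME
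bound has an equally short proof.

\appendix

\section{Proofs}\label{app:proofs}

\noindent{\bf Proof of Lemma \ref{lem:boundary}:}
(1) Take a slot with value $\ell \notin G$. As long as it is a parameter
of a non-root node, move to the corresponding argument at the parent.
Since $\ell \notin G$, we cannot end at $\nil$ or at the root, so we end
at an existential variable of a non-root node. By establishment, the slot
is linked to the address variable of a node, whose address is then
$\ell$. There is only one such node, because the yield is a heap. Thus
all slots with value $\ell$ are linked to the same slot.

(2) Let $\ell \in (\loc(f) \cap \loc(g)) \setminus G$. Then $\ell$ is the
value of a slot inside the subtree at $v$ and of a slot outside it. By
(1), a chain of joins connects the two. This chain can leave the subtree
only through a parameter of $v$, so $\ell \in \loc(A)$. \qed

\bigskip\noindent{\bf Proof of Lemma \ref{lem:finite}:}
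Let $g$ be inner and $\sigma \in \type(g)$, so that $\pi g$ has the
summary $\sigma$ for some $\pi \in \Sym(\In)$. For any renaming $\rho$,
the heap $\rho\pi g$ has the summary $\rho\sigma$. If $\rho \in
\Sym(\In)$, then $\rho\pi \in \Sym(\In)$. If $\rho \in \Sym(\Out)$, then
$\rho\pi g = \pi g$, because $\pi g$ is inner. In both cases $\rho\sigma
\in \type(g)$. Hence every type is closed under both groups.

Fix a set $W$ consisting of $B$, of $nN$ locations from $\In$ and of $nN$
locations from $\Out$. A summary mentions at most $nN$ locations, so one
renaming from each group moves all of them into $W$. A type is therefore
determined by its members over $W$. There are at most $a$ goals over $W$.
A summary can be written as a word of at most $N$ goals, each with a bit
that tells whether it starts a signature. So there are at most $(2a+1)^N$
summaries over $W$, and at most $K$ types. \qed

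\bigskip\noindent{\bf Proof of Lemma \ref{lem:exchange}:}
Take a derivation of $\psi$ that derives $\langle s,f+g \rangle$. Color a
node black if its cell is in $g$, and color all other nodes white,
including the root. Call an edge of the tree {\em crossing} if its ends
have different colors.

There are at most $N$ crossing edges. At most $n$ of them leave the root.
For any other crossing edge, the address of the child is a field of the
parent's cell, by connectivity. This address occurs in both $f$ and $g$,
so it lies in $B$. It determines the child, and hence the edge, so there
are at most $|B|$ such edges.

Delete the crossing edges. The black components are derivations whose
yields add up to $g$. Their signatures contain one goal for each crossing
edge, so they form a summary $\sigma \in \type(g) = \type(g')$. Thus, for
some $\pi \in \Sym(\In)$, there are derivations with the same signatures
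whose yields add up to $\pi g'$. Replacing the black components by these
gives a derivation of $\psi$ that derives $\langle s,f+\pi g' \rangle$.
Now apply $\pi^{-1}$ to it. Since $\pi^{-1}$ fixes $s$ and $f$, the
result derives $\langle s,f+g' \rangle$. \qed

\bigskip\noindent{\bf Proof of Lemma \ref{lem:pump}:}
Among the derivations of $\varphi$ that derive a countermodel, let $D$
have the fewest nodes. For a non-root node $v$, take $G,A,f,g$ as in
Lemma~\ref{lem:boundary}, and put $C = G \cup \loc(A)$. By that lemma,
the finite sets
\[C, \qquad \loc(g) \setminus C, \qquad \loc(f) \setminus C\]
are pairwise disjoint. Since $\nul \in C$ and $|C| \leq |B|$, some
renaming maps them into $B$, $\In$ and $\Out$, respectively. Choose one,
and let $D_v,s_v,A_v,f_v,g_v$ be the images of $D$, its store, $A$, $f$
and $g$. Then $D_v$ derives the countermodel $\langle s_v,f_v+g_v
\rangle$, where $f_v$ is outer, $g_v$ is inner, and $s_v$ and $A_v$
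mention only locations in $B$. Give $v$ the label
\[\big(A_v,~ \dom(g_v) \cap B,~ \type(g_v)\big).\]
By Lemma~\ref{lem:finite}, there are at most $H$ labels.

Suppose that $v$ and a proper descendant $w$ have the same label. Then
$f_v+g_w$ is a heap: an address common to $f_v$ and $g_w$ would lie in
$B$, so it would also be an address of $g_v$, whereas $f_v+g_v$ is a
heap. Since $A_v=A_w$, we can replace the subtree of $D_v$ at $v$ by the
subtree of $D_w$ at $w$. The result is a derivation of $\varphi$ that
derives $\langle s_v,f_v+g_w \rangle$ and has fewer nodes than $D$. By
the choice of $D$, this state satisfies $\psi$. By
Lemma~\ref{lem:exchange}, so does $\langle s_v,f_v+g_v \rangle$, a
contradiction.

Hence each branch of $D$ has at most $H$ non-root nodes. Every node has
at most $n$ children, so the yield has at most $n+n^2+\ldots+n^H \leq M$
cells. \qed

\bigskip\noindent{\bf Proof of Theorem \ref{thm:main}:}
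By progress, a derivation of $\varphi$ or $\psi$ that yields at most $M$
cells has at most $M+1$ nodes. It therefore uses at most $n(M+1)$
locations other than $\nul$. Fix two disjoint sets $L_1,L_2 \subseteq
\Loc \setminus \{\nul\}$ of that size.

Enumerate the finitely many derivations of $\varphi$ over $L_1 \cup
\{\nul\}$ that have at most $M+1$ nodes and yield a heap. By
Lemma~\ref{lem:pump} and renaming, the entailment is valid if and only if
all the states they derive satisfy $\psi$. To test one such state,
enumerate the derivations of $\psi$ over $L_1 \cup L_2 \cup \{\nul\}$
with at most $M+1$ nodes, and check whether one of them derives it. This
suffices, because any derivation of $\psi$ that derives the state can be
moved into this set by a renaming that fixes $L_1$ pointwise.

Both enumerations need space polynomial in $M$ and in the size of the
input. Finally, $\varphi$ is unsatisfiable if and only if it entails the
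symbolic heap $\exists z.~ \mathit{emp} \wedge z \neq z$. \qed

\section{Tree Width and MSO Definability}\label{app:mso}

The two structural properties on which \cite{irs} relies are not needed
for Theorem~\ref{thm:main}, but they can also be read off derivations.
The arguments below are condensed forms of those in \cite{irs}, and we do
not try to match the numerical tree width bound stated there.

View a state as a graph on its locations, with an edge from each address
to each field of its cell. A {\em tree decomposition} assigns sets of
vertices, called bags, to the nodes of a tree. Each edge must lie within
a bag, and the bags that contain a given vertex must form a nonempty
connected subtree. The {\em tree width} is at most $k$ if bags of size at
most $k+1$ suffice.

\begin{proposition}
Every model of an \btw{} formula $\varphi$ has tree width at most $2n$,
with $n$ as in Section~4.
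\end{proposition}

\begin{proof}
Take a derivation of $\varphi$ that derives the model, and let $G$ be as
in Lemma~\ref{lem:boundary}. Give each node the bag consisting of $G$ and
the values of its variables. These bags have size at most $2n+1$ and
cover all vertices and edges. A location in $G$ belongs to every bag. For
any other location, the bags that contain it are connected by
Lemma~\ref{lem:boundary}(1). \qed
\end{proof}

MSO formulae quantify over locations and sets of locations. Besides
equality and membership, their atoms say that $x$ is $\nul$, that $x$ is
the value of a given pointer variable, or that $y$ is the $i$-th field of
the cell at $x$.

\begin{proposition}
From an \btw{} formula $\varphi$ and its system one can compute an MSO
sentence with the same models.
\end{proposition}

\begin{proof}
The sentence asserts that some derivation of $\varphi$ derives the given
state $\langle s,h \rangle$, with non-root nodes represented by their
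addresses. It quantifies existentially over the values of the root's
variables, the addresses $r_1,\ldots,r_m$ of the root's children, and a
partition $(X_R)_{R \in \mathcal{P}}$ of $\dom(h)$. For each call in a
rule $R$, fix an index $t$ given by connectivity, and define the
corresponding child of $\ell \in X_R$ to be the $t$-th field of the cell
at $\ell$. The sentence requires that:
\begin{itemize}
\item the values at the root agree with $s$ and satisfy the pure part of
  $\varphi$;
\item each cell with address in $X_R$ has as many fields as the points-to
  atom of $R$;
\item each child, including each $r_j$, lies in $X_R$ for a rule $R$ of
  the called predicate;
\item each address is the child for exactly one call of one node, and is
  reachable from some $r_j$ by passing to children.
\end{itemize}
These MSO conditions describe a complete unfolding tree. It remains to
say that the slots of its non-root nodes can be given suitable values.

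{\em Pin} slots to locations as follows. At each address $\ell$, pin the
terms of the points-to atom to the corresponding components of the cell
at $\ell$, and pin $\nil$ to $\nul$. Pin the parameters at $r_j$ to the
values of the arguments of the root's $j$-th call. Let
$\mathit{Val}_x(\ell,\ell')$ say that the slot $(\ell,x)$ is linked,
without passing through the root, to a slot pinned to $\ell'$. This is
expressible in MSO. A set of slots is coded by one set of addresses for
each term, joins are first-order definable from the $X_R$, and two slots
are linked exactly when every set closed under joins that contains one
also contains the other.

Every slot has at least one such $\ell'$. Indeed, following parameters
upwards leads to $\nil$, to a parameter at some $r_j$, or to an
existential variable, to which establishment applies. The sentence
finally requires that $\ell'$ be unique for each slot, and that the two
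sides of each disequality receive different locations.

A derivation of $\varphi$ that derives $\langle s,h \rangle$ meets all
these requirements, because its values respect pins and links.
Conversely, if they are met, then $\mathit{Val}$ assigns values that
respect all joins, disequalities and pins. These values turn the tree
into a derivation of $\varphi$ that derives $\langle s,h \rangle$. \qed
\end{proof}

\end{document}
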